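# The Computational Complexity of Inverse Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which risk attitudes allow an agent's behavior to be learned efficiently from demonstrations. The agent plans in discounted Markov decision processes and evaluates risk by applying a value function to temporal differences. When this function is real analytic with positive slope, we give a polynomial-time algorithm that predicts the agent's policy in new environments. The reward weights and the value function may both be unknown, and no coverage or identifiability condition is needed. Analyticity is also necessary: without it, statistical query algorithms require superpolynomial resources even if the value function is known. If the value function is not infinitely differentiable, as under loss aversion or prospect theory, a standard cryptographic assumption excludes every polynomial-time algorithm. Finally, fitting the reward parameters themselves is intractable for every nonlinear value function.

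## I. Introduction

Systems that assist people, or offer them incentives, need models of how people decide under uncertainty. People are rarely risk neutral. They weigh losses more heavily than gains, and they may avoid one gamble while seeking another [1]. Risk-sensitive reinforcement learning represents these effects through a nonlinear *value function* $v$ [2], [3].

Ratliff and Mazumdar [4] posed the corresponding inverse problem, with two goals: to *predict* an agent's behavior and to *describe* it by interpretable parameters. They showed how to differentiate the likelihood and optimized it from several random starting points. Their error bound is conditional on that nonconvex optimization succeeding. Later guarantees concern known rewards, single decisions, or questions chosen by the learner [5]–[7]. This leaves open whether risk-sensitive behavior can be learned efficiently from ordinary demonstrations, and for which agents.

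We answer this question for the behavioral model of [4], allowing the reward to be unknown as well. For value functions whose slopes are locally bounded above and below, the answer is as follows.

| Value function | Prediction | Description |
|---|---|---|
| linear | polynomial time | polynomial time |
| analytic, nonlinear | **polynomial time** | hard unless NP ⊆ P/poly |
| $C^\infty$, not analytic | **hard for statistical queries** | hard unless NP ⊆ P/poly |
| not $C^\infty$ | **also cryptographically hard** | hard unless NP ⊆ P/poly |

The main contribution is the prediction column. To our knowledge, its algorithm is the first with a polynomial-time global guarantee for a sequential risk-sensitive agent whose reward and risk attitude are both unknown. The lower bounds hold for each individual value function, and already for a single choice between two lotteries.

Section II presents the agent model. Section III states the inverse problem, the algorithm and the lower bounds. Section IV applies them to common value functions. Section V covers related work, and Section VI discusses limitations. Proofs are in the Appendix.

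## II. Risk-Sensitive Reinforcement Learning

### A. Markov Decision Process

Fix a discount factor $\gamma\in(0,1)$, an inverse temperature $\beta>0$, a reward bound $R$, and an integer $\bar A\ge2$. These are constants throughout.

An *environment* $M$ has at most $N$ states, an initial state $x_0$, nonempty action sets $A(x)$ of size at most $\bar A$, and a transition kernel $P(x'|x,a)$. It also specifies a known reward $r_0(x,a,x')\in[-R,R]$ and features $\phi(x,a,x')\in\mathbb R^d$ with $\|\phi\|_2\le1$. An agent with weights $\theta$, $\|\theta\|_2\le1$, receives the reward
$$r_\theta=r_0+\langle\theta,\phi\rangle .$$
Finitely supported reward noise can be included in the next state. The case $d=0$ is the known-reward setting of [4].

### B. Value Functions

**Assumption 1.** The value function $v:\mathbb R\to\mathbb R$ is strictly increasing, $v(0)=0$, and $v$ and $v^{-1}$ are locally Hölder continuous.

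We call $v$ *regular* if $v$ and $v^{-1}$ are locally Lipschitz. The weaker Assumption 1 also admits the power functions of prospect theory.

### C. Valuations and Policies

The agent values a lottery $Y$ at the unique number $\rho_v(Y)$ satisfying
$$\mathbb E\,v\big(Y-\rho_v(Y)\big)=0 .$$
The map $\rho_v$ is monotone and commutes with adding constants. The equation
$$Q^*(x,a)=\rho_v\Big(r_\theta(x,a,x')+\gamma\max_bQ^*(x',b)\Big),\qquad x'\sim P(\cdot|x,a),\tag{1}$$
is therefore the fixed-point equation of a $\gamma$-contraction. For a deterministic policy $\mu$, replacing the maximum by evaluation at $\mu(x')$ defines $Q^\mu$. As in [4], the agent follows the Boltzmann policy
$$\pi_M(a|x)\propto\exp\big(\beta Q^*(x,a)\big).$$

## III. Inverse Risk-Sensitive Reinforcement Learning

### A. The Learning Problem

One agent $(\theta,v)$ acts in environments drawn independently from an unknown distribution $\mathcal D$. A *training example* consists of an environment and $m$ independent state–action trajectories of length $m$ from $x_0$. The learner chooses $m$. Rewards are not observed.

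A rule $M\mapsto\hat\pi_M$ has error
$$\operatorname{err}(\hat\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{TV}\big(\hat\pi_M(\cdot|x_t),\pi_M(\cdot|x_t)\big).$$
Here $M\sim\mathcal D$ is a new environment, for which no demonstrations are given, and $(x_t)$ follows the agent's policy.

**Definition 1.** An *efficient predictor* for a class of agents takes $d,N,\varepsilon$ and training examples. For every $\mathcal D$ and every agent in the class, it returns with probability at least $9/10$ a rule of error at most $\varepsilon$. Training and evaluation take time polynomial in $d$, $N$, $1/\varepsilon$ and the encoding length of an environment. For known $v$, an *efficient describer* is an efficient predictor that outputs $\hat\theta$ with $\|\hat\theta\|_2\le1$ and predicts the policy of $(\hat\theta,v)$.

A *statistical query* (SQ) algorithm [8] sees the data only through expectations of $[-1,1]$-valued functions of a training example, each returned to within a tolerance. An efficient one uses polynomially many queries of inverse-polynomial tolerance. This includes gradient methods whose bounded gradients are estimated to inverse-polynomial accuracy.

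### B. An Approach Based on Random Agents

Put $H=(R+2)/(1-\gamma)$ and $I=[-2H-1,2H+1]$. For $\kappa\ge1$, let $\mathcal V_\kappa$ consist of the value functions such that

- $v'\ge1/\kappa$ on $I$, and
- $v|_I$ extends holomorphically to the complex $1/\kappa$-neighborhood of $I$, with $|v|\le\kappa$ there.

Every regular analytic value function belongs to some $\mathcal V_\kappa$.

**Theorem 1.** *For every fixed $\kappa$, there is an efficient predictor for the class of all agents with $\|\theta\|_2\le1$ and $v\in\mathcal V_\kappa$. It is an SQ algorithm, and it knows neither $\theta$ nor $v$.*

The proof, in Appendix A, has two main ideas. First, a quantity that depends analytically on the agent is close to a signed combination of its values at polynomially many random agents. The coefficients do not depend on the environment, so they can be learned by convex regression.

Second, $Q^*$ is not such a quantity, because of the maximum in (1). Polynomial approximation of the maximum to accuracy $\varepsilon$ needs degree of order $1/\varepsilon$, which would be too costly. However, given a predictor with error $\Delta$, we need only approximate the maximum over nearly optimal actions, on the scale $\Delta$. A polynomial of *constant* degree then suffices to halve the error.

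The algorithm uses a seminorm $\|\cdot\|_w$ that discounts rarely reachable states and a table $\tilde Q$ of empirical log-frequencies. Both are defined in Appendix A.

> **Algorithm 1: Risk-sensitive IRL by random agents**
>
> 1. Set $\hat Q\equiv0$, and let $\Delta$ be a constant bounding $\|\tilde Q\|_w$.
> 2. While $\Delta>\varepsilon/(8\beta N)$:
>    - Draw Gaussian agents and form their feature tables $F_i(M)$, as in (8) and Lemma 3.
>    - Over an $\ell_1$-ball, approximately minimize the convex function
>    $$L(\xi)=\mathbb E\Big[\mathbf 1\{\|\hat Q-\tilde Q\|_w\le\Delta\}\Big(\big\|\textstyle\sum_i\xi_iF_i-\tilde Q\big\|_w-\Delta/4\Big)_+\Big].$$
>    - Set $\hat Q\leftarrow\sum_i\xi_iF_i$ and $\Delta\leftarrow\Delta/2$.
> 3. Return the Boltzmann policy of $\hat Q$.

### C. Complexity

For lower bounds against arbitrary algorithms we assume that Goldreich's local pseudorandom generators [9] achieve every polynomial stretch. This is the main assumption of Daniely and Vardi [10], stated here against circuits.

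**Assumption 2.** For every $s$ there are a constant $l$ and a predicate $g:\{0,1\}^l\to\{\pm1\}$ with the following property. Draw a uniform key $\sigma\in\{0,1\}^n$ and $n^s$ independent uniform tuples of $l$ distinct indices. Given the tuples, no polynomial-size circuit family distinguishes their labels $g(\sigma_{i_1},\dots,\sigma_{i_l})$ from independent uniform signs with advantage above $1/3$ for infinitely many $n$.

**Theorem 2.** *Let $v$ satisfy Assumption 1 and be known to the learner. Let $y_0\in\mathbb R$ and $R\ge|y_0|+3$.*

*(a) If $v$ is not analytic at $y_0$, there is no efficient SQ predictor, even with unlimited computation between queries.*

*(b) If $v$ is not $C^\infty$ on any neighborhood of $y_0$ and Assumption 2 holds, there is no efficient predictor.*

The proof, in Appendix B, shows that a failure of smoothness lets a pair of lotteries encode an arbitrary Boolean function of a reward index. The resulting bias in the agent's choice is large enough that a predictor must reveal it. Together, Theorems 1 and 2(a) give an unconditional characterization.

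**Corollary 1.** *A regular value function admits an efficient SQ predictor for every reward bound $R$ if and only if it is real analytic.*

Hardness also occurs when the reward is known and only the risk attitude is sought. No finite amount of smoothness can replace analyticity in Theorem 1.

**Theorem 3.** *Let $d=0$ and $R\ge8$, and let $r\ge1$ be an integer. Under Assumption 2, there is no efficient predictor for the class of value functions with $\|v-\mathrm{id}\|_{C^r(\mathbb R)}\le1/2$.*

Our last result explains why Algorithm 1 returns a combination of agents.

**Theorem 4.** *Let $v$ satisfy Assumption 1 and be known. If $v$ is linear, an efficient describer exists. Otherwise, for sufficiently large $R$, none exists unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even when $\mathcal D$ is concentrated on one environment.*

Theorems 3 and 4 are proved in Appendices C and D.

## IV. Examples

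We classify the value functions considered in [4], with reference point zero.

### A. Entropic Risk

For $\lambda\ne0$, the function $v(y)=(e^{\lambda y}-1)/\lambda$ is regular and analytic. Entropic agents can therefore be predicted in polynomial time, including when $\lambda$ is unknown in a bounded interval. Fitting their reward weights is nevertheless hard.

### B. Loss Aversion and Prospect Theory

For positive $k_\pm$ and $\zeta_\pm$, consider
$$v(y)=\begin{cases}k_+\big((y+\epsilon)^{\zeta_+}-\epsilon^{\zeta_+}\big),&y\ge0,\\-k_-\big((\epsilon-y)^{\zeta_-}-\epsilon^{\zeta_-}\big),&y<0.\end{cases}$$
Taking $\epsilon=0$ and $\zeta_\pm\le1$ gives the prospect function [1] and the piecewise linear function of [2]. These are not $C^\infty$ at zero unless they are linear.

Taking $\epsilon>0$ gives the locally Lipschitz prospect function of [4]. If it is $C^\infty$, its two analytic branches coincide near zero. Their expressions for $v''/v'$ then give
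$$\frac{\zeta_+-1}{\epsilon+y}=\frac{1-\zeta_-}{\epsilon-y},$$
which forces $\zeta_\pm=1$ and hence $k_+=k_-$. Thus Theorem 2(b) applies to every nonlinear member of these families.

### C. An Analytic Prospect Function

For $\epsilon>0$, define $v(0)=0$ and
$$v'(y)=\frac{k_+\zeta_+(y^2+\epsilon^2)^{(\zeta_+-1)/2}}{1+e^{-y/\epsilon}}+\frac{k_-\zeta_-(y^2+\epsilon^2)^{(\zeta_--1)/2}}{1+e^{y/\epsilon}} .$$
This function is regular and analytic, and it tends to the prospect function as $\epsilon\to0$. Theorem 1 applies for each fixed $\epsilon$, with an exponent that depends on $\epsilon$.

## V. Related Work

The agent model comes from [2]–[4]. Singh et al. [5] infer coherent risk measures. They prove asymptotic correctness for one-step decisions with known cost and use likelihood optimization for sequential decisions. Lazzati and Metelli [6] give efficient algorithms for learning a utility of the total return when the reward is known, and single out joint learning as the most challenging case. Their behavioral model differs from ours. The works [7], [11] elicit risk preferences by asking questions. For risk-neutral agents, convex formulations go back to [12], and fast statistical rates appear in [13].

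Algorithm 1 borrows several tools. Evaluating an estimated policy in place of solving the dynamic program, and iterating this step, are ideas of Hotz and Miller [14] and Aguirregabiria and Mira [15]. The linear half of Theorem 4 is a routine use of [12], [14]. Reweighting simulated agents and regressing on them appear in [16], [17]. Gaussian density ratios are used for learning in [18], and extrapolation of smoothed problems in [19]. The new points are the polynomial bound on the number of simulated agents and the treatment of the Bellman maximum one scale at a time.

For shallow networks, a contrast between sigmoid and ReLU activations is known [20]–[22]. Building oscillating functions from activations to prove SQ bounds is also known [23]. Our reductions end with the parity argument of [8] and the distinguishing argument of [10]. Their new ingredient is Lemma 5, which applies to every non-analytic continuous function and so locates the exact boundary.

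## VI. Discussion

Efficient prediction of a risk-sensitive agent is governed by the analyticity of its value function. Convexity plays no role, and the kink commonly used to model loss aversion already causes hardness.

The results have limits. The exponent in Theorem 1 is large and depends on $R,\gamma,\beta,\bar A,\kappa$. The algorithm assumes known dynamics, a correctly specified model and several trajectories per training environment. The lower bounds concern worst-case environments and small errors, and do not contradict the success of low-dimensional fits in [4]. For value functions that are $C^\infty$ but not analytic, we exclude only SQ predictors. The power of arbitrary algorithms in that case remains open.

## Appendix

### A. Proof of Theorem 1

Constants, denoted by $C$ or $\delta$, depend only on $R,\gamma,\beta,\bar A,\kappa$. "Polynomial" refers to $N/\varepsilon$, and $\tau$ is a small inverse polynomial chosen at the end.

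**Coordinates for agents.** Let $T_j$ be the Chebyshev polynomials rescaled to $I$. The geometric decay of Chebyshev coefficients [24, Theorem 8.1] gives a constant $\lambda>1$ such that each $v\in\mathcal V_\kappa$ has the expansion
$$v=\sum_{j\ge1}\alpha_j\psi_j,\qquad\psi_j=\lambda^{-2j}\big(T_j-T_j(0)\big),\qquad|\alpha_j|\le2\kappa\lambda^{-j}.$$
On the Bernstein ellipse of $I$ with parameter $\lambda$, we have $|\psi_j|\le2\lambda^{-j}$.

A vector $\omega=(\theta,\alpha)\in\mathbb R^{d+J}$ describes an agent with value function $v_\alpha=\sum_{j\le J}\alpha_j\psi_j$. Let $\omega^*$ be the true agent with its expansion truncated at a large $J$. Then $\|\omega^*\|_2\le C$. Define
$$|\omega|_M=\max\Big\{\max_{x,a,x'}|\langle\theta,\phi(x,a,x')\rangle|,\ \|\alpha\|_\infty\Big\}.$$
This is the largest modulus of at most $n_0=N^2\bar A+J$ linear forms, each of norm at most one.

Call $\omega$ *admissible* in $M$ if all $|\langle\theta,\phi\rangle|\le2$, $\|\alpha\|_\infty\le2\kappa+1$, and $v_\alpha'\ge1/(4\kappa)$ on $I$. Every $\omega$ with $|\omega-\omega^*|_M\le\delta$ is admissible. Admissible agents have action values in $[-H,H]$ and satisfy $v_\alpha',|v_\alpha''|\le C$ on $I$.

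For value functions $v,\bar v$ with these bounds, and lotteries $Y$ and $Y+Z$ in $[-H,H]$ under a law $P$, we have
$$|\rho_v(Y)-\rho_{\bar v}(Y)|\le C\sup_I|v-\bar v|,\tag2$$
$$\rho_v(Y+Z)-\rho_v(Y)=\mathbb E_{P'}Z\quad\text{for some law }P'\le C_0P,\tag3$$
$$\left|\rho_v(Y+Z)-\rho_v(Y)-\frac{\mathbb E[v'(Y-\rho_v(Y))Z]}{\mathbb E[v'(Y-\rho_v(Y))]}\right|\le C\,\mathbb EZ^2.\tag4$$
Here $C_0\ge1$ bounds the ratio of slopes. Inequality (2) follows from the lower bound on the slope. For (3) and (4), the function $z(t)=\rho_v(Y+tZ)$ satisfies
$$z'=\frac{\mathbb E[v'Z]}{\mathbb E[v']},\qquad z''=\frac{\mathbb E[v''(Z-z')^2]}{\mathbb E[v']},$$
with the derivatives of $v$ evaluated at $Y+tZ-z(t)$.

By (2) and contraction, $\|Q^*_\omega-Q^*_{\omega^*}\|_\infty\le C|\omega-\omega^*|_M$ for admissible $\omega$. Likewise, a choice $J=O(\log(1/\tau))$ makes the truncation change the true action values by at most $\tau/4$. In the rest of this proof, $Q^*$ means $Q^*_{\omega^*}$.

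**State weights.** Delete the states unreachable from $x_0$. Let $\bar P$ be the chain with uniformly random actions, and put
$$G=\sum_{t\ge0}2^{-t}\bar P^t,\qquad W(x)=\sum_y\frac{G(x,y)}{G(x_0,y)}.$$
Then $W(x_0)\le N$ and $W(y)\ge\max\{1,1/G(x_0,y)\}$. Since $\bar PG\le2G$, also $\sum_{x'}P(x'|x,a)W(x')\le2\bar AW(x)$.

Let $\bar\gamma=(1+\gamma)/2$. Choose a constant $c\in(0,1/2]$ with $\gamma(2\bar AC_0)^{2c}\le\bar\gamma$, and set $w=W^c$. Jensen's inequality gives
$$\gamma\,\mathbb E_{P'}[w(x')^i]\le\bar\gamma\,w(x)^i\qquad\text{for }i=1,2\text{ and every law }P'\le C_0P(\cdot|x,a).\tag5$$
Define
$$\|Q\|_w=\max_{x,a,b}\frac{Q(x,a)-Q(x,b)}{w(x)}.$$
If a table is within $\Delta$ of the true action values in this seminorm, its Boltzmann policy has TV error at most $\beta\Delta w(x)$ at $x$. By (5), its discounted error in that environment is at most
$$2\beta N\Delta.\tag6$$

**Labels.** Every action has probability at least $p_0=e^{-2\beta H}/\bar A$. Record the action at the first visit to $x$ in each trajectory. Let $\tilde Q(x,a)$ be $\beta^{-1}$ times the logarithm of the larger of $p_0$ and the empirical frequency of $a$. Set it to zero if $x$ is never visited. Then $\|\tilde Q\|_\infty\le C$.

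States with $w(x)>C/\tau$ contribute at most $\tau/2$ to the error in $\|\cdot\|_w$. Every other state has $G(x_0,x)\ge q:=(\tau/C)^{1/c}$. For such a state, $\bar P^t(x_0,x)\ge q/4$ for some $t\le\lceil\log_2(2/q)\rceil$. The agent's chain dominates $p_0\bar P$, so it visits $x$ by that time with inverse-polynomial probability.

By Hoeffding's inequality, a polynomial $m$ therefore ensures the following in each environment, except with probability $\tau$: the table $\tilde Q$ is within $\tau$, in $\|\cdot\|_w$, of both $Q^*$ and the true action values. Call such labels *good*.

**Features.** Fix a round, with current predictor $\hat Q$ and scale $\Delta$. Let $\mu$ be greedy for $\hat Q$, and put
$$A_\Delta(x)=\{a:\hat Q(x,a)\ge\hat Q(x,\mu(x))-2\Delta w(x)\}.$$
For admissible $\omega$, write $V^\mu_\omega(x)=Q^\mu_\omega(x,\mu(x))$. Let $P_\omega(\cdot|x,a)$ be the law proportional to
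$$P(x'|x,a)\,v_\alpha'\big(r_\theta(x,a,x')+\gamma V^\mu_\omega(x')-Q^\mu_\omega(x,a)\big).$$
Define
$$z_\omega(x,a)=\frac{Q^\mu_\omega(x,a)-V^\mu_\omega(x)}{\Delta w(x)},\qquad(K_\omega h)(x,a)=\gamma\sum_{x'}P_\omega(x'|x,a)\frac{w(x')}{w(x)}h(x').$$

Set $U=2/(1-\bar\gamma)$ and $U'=(U+5)/(1-\bar\gamma)$. For each $n\le\bar A$, fix a polynomial in $n$ variables within $\zeta\le1$ of the maximum on $[-U',U']^n$. For a table $u$, let $p(u)(x)$ be the appropriate polynomial applied to $(u(x,a))_{a\in A_\Delta(x)}$. Iterate
$$u_0=0,\qquad u_{j+1}=K_\omega\,p(z_\omega+u_j).\tag7$$
The two kinds of feature tables are
$$f(\omega)=\mathbf 1\{\Delta w\le\Delta_0\}\,\big(Q^\mu_\omega+\Delta w\,u_{j_0}\big),\qquad\bar f(\omega)=\mathbf 1\{\Delta w>\Delta_0\}\,Q^*_\omega.\tag8$$
Both are zero when $\omega$ is inadmissible.

**Lemma 1.** *There are constants $\zeta,j_0,\Delta_0$ such that $\|\hat Q-Q^*\|_w\le2\Delta$ implies $|f(\omega^*)+\bar f(\omega^*)-Q^*|\le\Delta w/64$ entrywise.*

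*Proof.* Evaluate everything at $\omega^*$. The hypothesis implies that $A_\Delta(x)$ contains every optimal action, that its members are within $4\Delta w(x)$ of optimal, and that $\mu(x)$ is within $2\Delta w(x)$ of optimal.

Let $D(x)=\max_aQ^*(x,a)-V^\mu(x)\ge0$. By (3) and (5),
$$0\le Q^*-Q^\mu\le\bar\gamma\|D/w\|_\infty\,w.$$
Hence $\|D/w\|_\infty\le2\Delta+\bar\gamma\|D/w\|_\infty$, so $D\le U\Delta w$. It follows that $u^*=(Q^*-Q^\mu)/(\Delta w)$ lies in $[0,U]$ and that $|z|\le U+4$ on $A_\Delta$.

We have $D=\Delta w\max_{A_\Delta}(z+u^*)$. Apply (4) with $Z=\gamma D(x')$, and then (5) with $i=2$. This gives
$$\big|u^*-K\max\nolimits_{A_\Delta}(z+u^*)\big|\le C\Delta w.$$

By (5), the positive operator $K$ satisfies $K1\le\bar\gamma$ and $Kw\le\bar\gamma w$. Induction in (7) shows that $\|u_j\|_\infty\le\bar\gamma U'$ and that $|z+u_j|\le U'-1$ on $A_\Delta$. The polynomial approximation therefore applies at every step. A second induction gives
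$$|u_j-u^*|\le\bar\gamma^jU+\frac{\zeta+C\Delta w}{1-\bar\gamma}.$$
Choose $j_0,\zeta,\Delta_0$ so that the right side is at most $1/64$ wherever $\Delta w\le\Delta_0$. At the other states, $\bar f(\omega^*)=Q^*$. ∎

**Lemma 2.** *There are a constant $\delta>0$ and a bound $B=C(1+1/\Delta)^C$ with the following properties in every environment. The maps $f$ and $\bar f$ are bounded by $B$. For each real $g$ with $|g|_M\le1$, the map $s\mapsto f(\omega^*+sg)$ extends from $(-\delta,\delta)$ to a holomorphic map on $|s|<\delta$ bounded by $B$.*

*Proof.* Write $\omega^*+sg=(\theta_s,\alpha_s)$ and $Q_0=Q^\mu_{\omega^*}$. Define
$$\Phi(s,Q)(x,a)=\sum_{x'}P(x'|x,a)\,v_{\alpha_s}\big(r_{\theta_s}(x,a,x')+\gamma Q(x',\mu(x'))-Q(x,a)\big).$$
This map is holomorphic and bounded by $C$ on a complex sup-norm ball of constant radius about $(0,Q_0)$, where it vanishes. Its $Q$-derivative at that point is $\mathcal L=-\mathsf D(\mathrm{Id}-\gamma\mathsf P)$. Here $\mathsf P$ is stochastic and $\mathsf D$ is diagonal with entries at least $1/(4\kappa)$. Thus $\|\mathcal L^{-1}\|_\infty\le C$.

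On a smaller ball, Cauchy's estimates give
$$\|\Phi(s,Q_0)\|_\infty\le C|s|,\qquad\|D_Q\Phi(s,Q)-\mathcal L\|_\infty\le C\big(|s|+\|Q-Q_0\|_\infty\big).$$
These constants do not depend on the number of states. For $|s|<\delta$, the map $Q\mapsto Q-\mathcal L^{-1}\Phi(s,Q)$ is therefore a $\frac12$-contraction of a small ball about $Q_0$ into itself. Its iterates from $Q_0$ converge uniformly to a holomorphic function of $s$. For real $s$ the limit is real, and so equals $Q^\mu_{\omega^*+sg}$.

After decreasing $\delta$, the normalizing sums in $P_\omega$ have modulus at least $1/(8\kappa)$. Then $|P_\omega|\le CP$, so $\|K_\omega\|_\infty\le C$ by (5). Also $\|z_\omega\|_\infty\le C/\Delta$. The same two bounds hold for every admissible real $\omega$. Recursion (7) applies fixed polynomials a constant number of times, which gives the bound $B$. ∎

**Lemma 3.** *Let $\eta$ be an inverse polynomial. Without knowing $\omega^*$, one can draw polynomially many Gaussian vectors $\omega_i$, and assign to each the feature $F_i=f(\omega_i)$ or $F_i=\bar f(\omega_i)$, so that the following holds. There are coefficients $\xi^*$, depending on the draws and on $\omega^*$ but not on $M$, with $\mathbb E\|\xi^*\|_1$ polynomial. For every $M$ there is a table $\mathcal T_M$ with*
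$$|\mathcal T_M-f(\omega^*)-\bar f(\omega^*)|\le\Delta w/64,\qquad\mathbb E\Big\|\sum_i\xi_i^*F_i(M)-\mathcal T_M\Big\|_\infty\le\eta.$$

*Proof.* Let $g$ be a standard Gaussian vector. For $h\in\{f,\bar f\}$, put $h_s=\mathbb E\,h(\omega^*+sg)$. Draw $\omega_1,\dots,\omega_n$ independently from $\mathcal N(0,s^2\mathrm{Id})$ and set
$$\xi_i=\frac1n\exp\left(\frac{\langle\omega_i,\omega^*\rangle-\|\omega^*\|_2^2/2}{s^2}\right).$$
The factor $n\xi_i$ is a Gaussian likelihood ratio, with mean one and second moment $\exp(\|\omega^*\|_2^2/s^2)$. Bounding the variance of each table entry gives
$$\mathbb E\Big\|\sum_i\xi_ih(\omega_i)-h_s\Big\|_\infty\le n_0B\,e^{C/s^2}n^{-1/2}.\tag9$$
Thus polynomially many draws approximate $h_s$ whenever $s^{-2}=O(\log(N/\varepsilon))$.

The map $\bar f$ is bounded by $H$ and Lipschitz near $\omega^*$. Hence $\|\bar f(\omega)-\bar f(\omega^*)\|_\infty\le C|\omega-\omega^*|_M$ for all $\omega$. Since $\mathbb E|g|_M\le\sqrt{2\log(2n_0)}$, a scale $\bar s$ with $\bar s^{-2}=C\log(2n_0)$ gives $\|\bar f_{\bar s}-\bar f(\omega^*)\|_\infty\le\Delta_0/64$. This difference is supported where $\Delta w>\Delta_0$. So $\mathcal T_M=f(\omega^*)+\bar f_{\bar s}$ has the first required property.

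For $f$ we remove the smoothing by extrapolation. For an integer $k$, take
$$s_l=\frac{\delta(1+l/k)}{200\sqrt k},\qquad l=0,\dots,k.$$
Let $c_l$ be the Lagrange coefficients that recover the value at zero of a degree-$k$ polynomial from its values at these nodes. Then
$$\sum_l|c_l|\le\sum_l\frac{(2k)^k}{l!\,(k-l)!}\le11^k.$$

The event $|g|_M\le4\sqrt k$ fails with probability at most $2n_0e^{-8k}$. On this event, Lemma 2 extends $s\mapsto f(\omega^*+sg)$ to a disc whose radius is $25$ times the largest node. Its degree-$k$ Taylor remainder at each node is at most $B\,25^{-k}$. Consequently
$$\Big\|\sum_lc_lf_{s_l}-f(\omega^*)\Big\|_\infty\le B(11/25)^k+4n_0B\,11^ke^{-8k}\le5n_0B\,2^{-k}.$$

Choose $k=\lceil\log_2(10n_0B/\eta)\rceil$. Then $11^k$ and every $e^{C/s_l^2}$ are polynomial. Apply (9) at the scales $s_l$, multiplying the coefficients by $c_l$, and at the scale $\bar s$. This proves the lemma, with $\mathbb E\|\xi^*\|_1\le11^k+1$. ∎

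**Completion of the proof.** There are $T=O(\log(N/\varepsilon))$ rounds. Take $\tau\le\Delta/8$ at every scale, including the final one, and condition on the earlier rounds.

Suppose the labels are good and $\|\hat Q-\tilde Q\|_w\le\Delta$. Then Lemmas 1 and 3 give $\|\mathcal T_M-\tilde Q\|_w\le\Delta/16+\tau\le\Delta/4$. Averaging over the random agents, we obtain
$$\mathbb E\,L(\xi^*)\le2\eta+CB\tau.$$
Take $\eta$ and $\tau$ to be sufficiently small inverse polynomials. By Markov's inequality, with probability at least $1-1/(20T)$ we have $L(\xi^*)\le\varepsilon\Delta/(32T)$ and $\|\xi^*\|_1\le\Lambda$, for a known polynomial $\Lambda$.

Each coordinate of a subgradient of $L$ is the expectation of a computable function of a training example, bounded by $2B$. Coordinatewise errors of size $\tau'$ add only $O(\Lambda\tau')$ to the error bound of projected subgradient descent on the $\ell_1$-ball. Polynomially many statistical queries therefore find $\xi$ with $L(\xi)\le\varepsilon\Delta/(16T)$. By Markov's inequality,
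$$\Pr\Big[\|\hat Q-\tilde Q\|_w\le\Delta\ \text{ and }\ \big\|\textstyle\sum_i\xi_iF_i-\tilde Q\big\|_w>\Delta/2\Big]\le\frac{\varepsilon}{4T}.$$

Sum this bound over the rounds. Outside an event of probability $\varepsilon/4+\tau\le\varepsilon/2$, the final table is within $2\Delta\le\varepsilon/(4\beta N)$ of the true action values. By (6), the error is at most $\varepsilon$. Empirical averages over fresh examples answer all the queries with total failure probability at most $1/20$.

To evaluate a round's predictor in an environment, one evaluates the preceding predictor once and solves polynomially many forward problems. The costs of the rounds thus add. The argument tolerates sufficiently small inverse-polynomial errors in the features, so bisection and value iteration with finite precision suffice. The dimension $d$ enters only through drawing vectors and taking inner products. ∎

### B. Proof of Theorem 2

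For $k\ge1$ and $0<h\le1/k$, define
$$S(k,h)=\min_{\nu\in\mathbb R^{k+1},\ \|\nu\|_1=1}\ \max_{|c-y_0|\le3,\ |b|\le1}\Big|\sum_{i=0}^k\nu_i\,v(c+bih)\Big|.$$
This measures how well shifts and dilates of $v$ interpolate data on a grid.

**Lemma 4.** *Suppose $S(k,h)>0$ and put $\Lambda=(k+2)/\min\{1,S(k,h)\}$. For any signs $\chi_0,\dots,\chi_k$ there are two lotteries $Y^0(t),Y^1(t)$ such that*
$$\rho_v(Y^1(ih))-\rho_v(Y^0(ih))=\Gamma\chi_i\quad(0\le i\le k),\qquad\Gamma=\Lambda^{-C}.$$
*The constant $C$ depends only on $v$ and $y_0$, and all these valuations lie in $[-1,1]$. The probabilities do not depend on $t$. The outcomes are $0$ and at most $\Lambda^2$ numbers $c_j+b_jt$ with $|c_j-y_0|\le3$ and $|b_j|\le1$.*

*Proof.* By separation, the convex hull of the vectors $\pm(v(c+bih))_i$ contains $S(k,h)[-1,1]^{k+1}$. Apply Carathéodory's theorem in each coordinate direction. We obtain at most $\Lambda^2$ pairs $(c_j,b_j)$ such that, with
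$$\mathsf G(z)_{ij}=v(c_j+b_jih-z_i),\qquad z\in\mathbb R^{k+1},$$
the matrix $\mathsf G(0)$ has a right inverse of $\ell_\infty\to\ell_1$ norm at most $\Lambda$.

Let $1/q$ be a Hölder exponent for $v$ and $v^{-1}$ on the relevant bounded intervals. The entries of $\mathsf G(z)-\mathsf G(0)$ are at most $C\|z\|_\infty^{1/q}$. By a Neumann series, $\mathsf G(z)$ has a right inverse of norm at most $2\Lambda$ whenever $\|z\|_\infty\le z_0:=(2C\Lambda)^{-q}$. We take $C\ge1$, so $z_0\le1$.

Give the outcome $0$ unnormalized weight one and the other outcomes weights $p_j\ge0$. This lottery has valuation $z_i$ at $t=ih$, for all $i$, exactly when
$$v(-z_i)+(\mathsf G(z)p)_i=0\quad\text{for all }i.\tag{10}$$

For $Y^0$, take every $p_j=\eta$. By (10), its valuations satisfy $\|z^0\|_\infty\le(C\Lambda^2\eta)^{1/q}$. This is at most $z_0/2$ when $\eta$ is a suitable fixed negative power of $\Lambda$.

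Put $z^1=z^0+\Gamma\chi$, with $\Gamma\le z_0/2$. At $z^1$, the same weights leave a residual of at most $C\Gamma^{1/q}$ in (10). The right inverse of $\mathsf G(z^1)$ removes it by changing the weights by at most $2C\Lambda\Gamma^{1/q}$ in $\ell_1$. This is at most $\eta$ when $\Gamma$ is a suitable fixed negative power of $\Lambda$. The corrected weights are then nonnegative and define $Y^1$. ∎

**Lemma 5.** *Let $v$ be continuous and put $C_1=9^{4000}$.*

*(a) If $v$ is not analytic at $y_0$, then for every integer $\ell\ge100$ we have $S(k,1/(k\ell))\ge C_1^{-k}$ for infinitely many $k$.*

*(b) If $v$ is not $C^\infty$ on any neighborhood of $y_0$, then for some $p$ we have $S(k,1/k)\ge k^{-p}$ for infinitely many $k$.*

*Proof of (a).* Fix $\ell$ and suppose that $S(k,1/(k\ell))<C_1^{-k}$ for all large $k$. We prove that $v$ is analytic at $y_0$. Implied constants may depend on $v,y_0,\ell$, but not on $k$.

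We use one classical fact. A polynomial of degree $D$ bounded by one on $[-1,1]$ has coefficients of modulus at most $3^D$. Indeed, Bernstein's growth inequality bounds it by $(1+\sqrt2)^D$ on the unit disc, and Cauchy's estimate applies.

*Step 1: moments.* Let $\nu$ attain the minimum defining $S$, and put
$$m_j(t)=\sum_i\nu_i(i/k-t)^j,\qquad m^*=\max_{|t|\le1}|m_k(t)|.$$
The coefficient bound for $m_k$ gives $|\sum_i\nu_i(i/k)^j|\le3^km^*$ for all $j\le k$. Each Lagrange basis polynomial for the nodes $i/k$ has coefficient $\ell_1$-norm at most $(2k)^k/(i!(k-i)!)\le(4e)^k$. Hence $|\nu_i|\le(12e)^km^*$. Since $\|\nu\|_1=1$, we get $m^*\ge66^{-k}$. Fix $t$ attaining $m^*$.

*Step 2: derivatives after smoothing.* Let $\bar v=v\,\mathbf 1_{[y_0-4,y_0+4]}$, and let $u_s$ be its convolution with the Gaussian of variance $2s$. Then
$$\partial_su_s=u_s'',\qquad\|u_s^{(j)}\|_\infty\le\|\bar v\|_\infty\sqrt{j!}\,(2s)^{-j/2}.$$
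Put $s_n=1/(8n\ell^2)$. Take $k=2n$, $s\in[s_{n+1},s_n]$ and $|x-y_0|\le1$. The variance $2s$ lies between $1/(4k\ell^2)$ and $1/(2k\ell^2)$. Consider
$$\Psi(b)=\sum_i\nu_i\,u_s\big(x+b(i/k-t)/\ell\big)=\sum_{j\ge0}\frac{u_s^{(j)}(x)\,m_j(t)}{\ell^jj!}\,b^j.$$

The Gaussian shift exceeds one in modulus with probability at most $2e^{-k\ell^2}\le2C_1^{-k}$. For smaller shifts, the choice of $\nu$ bounds the sum by $S$. Therefore $\Psi=O(C_1^{-k})$ on $[-1,1]$.

Since $|m_j(t)|\le2^j$, the coefficient of $b^j$ is $O((16ek/j)^{j/2})$. This is $O(9^{-j})$ for $j>D:=4000k$. The part of $\Psi$ of degree at most $D$ is thus $O(9^{-D})$ on $[-1,1]$, and its coefficients are $O(3^{-D})$. Taking the coefficient of $b^k$ and using Step 1, we obtain for large $n$
$$|u_s^{(2n)}(x)|\le(2n)!\,\ell^{2n}\qquad\big(|x-y_0|\le1,\ s\in[s_{n+1},s_n]\big).\tag{11}$$

*Step 3: removing the smoothing.* Define
$$\mathcal H_n(s)=\sum_{j<n}\frac{(-s)^j}{j!}u_s^{(2j)},\qquad E_n=\mathcal H_{n+1}(s_{n+1})-\mathcal H_n(s_n).$$
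The Fourier multiplier taking $\bar v$ to $\mathcal H_n(s)$ is $e^{-s\xi^2}\sum_{j<n}(s\xi^2)^j/j!$. It lies between $e^{-s\xi^2}$ and one, so $\mathcal H_n(s_n)\to\bar v$ in $L^2$.

We have
$$\mathcal H_{n+1}(s)-\mathcal H_n(s)=\frac{(-s)^n}{n!}u_s^{(2n)},\qquad\partial_s\mathcal H_n(s)=\frac{(-s)^{n-1}}{(n-1)!}u_s^{(2n)}.$$
At every complex argument, it follows that
$$|E_n|\le\frac{s_n^n}{n!}\sup_{s\in[s_{n+1},s_n]}|u_s^{(2n)}|.$$
By (11), $|E_n|\le4^{-n}$ on $[y_0-1,y_0+1]$ for large $n$. Also $|u_s(x+\mathrm iy)|\le\|\bar v\|_\infty e^{y^2/(4s)}$. Cauchy's estimate then gives $|E_n|\le e^{O(n)}$ on the strip $|y|\le1$.

Apply the two-constants theorem in the upper and lower unit half-discs centered at $y_0$. The harmonic measure of the diameter tends to one near $y_0$. Hence $|E_n|\le2^{-n}$ on a fixed complex neighborhood of $y_0$ for large $n$. The entire functions $\mathcal H_n(s_n)$ converge uniformly there, and their limit agrees with $v$ on the real axis. So $v$ is analytic at $y_0$.

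*Proof of (b).* Suppose $S(k,1/k)=O(k^{-p})$ for every $p$. Take a minimizing $\nu$ and an index $i_0$ maximizing $|\nu_i|$. For a smooth probability density $\varphi$ supported in $[-1,1]$, define
$$v_k(x)=-\sum_{i\ne i_0}\frac{\nu_i}{\nu_{i_0}}\int v\big(x+b(i-i_0)/k\big)\varphi(b)\,db.$$
On $[y_0-1,y_0+1]$ we have $|v-v_k|\le(k+1)S(k,1/k)$ and $|v_k^{(j)}|\le C_jk^{j+1}$.

The differences $d_k=v_{k+1}-v_k$ thus decay faster than every power of $k$, while each of their derivatives grows at most polynomially. The Landau–Kolmogorov inequality on an interval states that
$$\|d^{(j)}\|_\infty\le C_j\Big(\|d\|_\infty+\|d\|_\infty^{1/2}\|d^{(2j)}\|_\infty^{1/2}\Big).$$
It shows that $\sum_k\|d_k^{(j)}\|_\infty<\infty$ for every $j$. So $v$ is $C^\infty$ near $y_0$. ∎

**The hard environments.** Given the lotteries of Lemma 4 and a vector $\mathbf f$ with $\|\mathbf f\|_2\le1$, let $x_0$ offer two actions, one for each lottery. Outcome $j$ has known reward $c_j$ and feature vector $b_j\mathbf f$. Every outcome leads to an absorbing state with one action and zero reward.

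If $\langle\theta,\mathbf f\rangle=ih$, the agent takes action $1$ with probability $\frac12+\chi_i\Gamma'$, where $\Gamma'=\frac12\tanh(\beta\Gamma/2)$. Set $\varepsilon=(1-\gamma)\Gamma'/100$. Thresholding a rule of error at most $\varepsilon$ recovers $\chi_i$ with probability at least $0.99$ over the environment. Both $N$ and $1/\varepsilon$ are $\Lambda^{O(1)}$.

**Proof of Theorem 2(a).** Fix a large $\ell$ and take $k$ from Lemma 5(a). Set $h=1/(k\ell)$, $d=k\ell^2$ and $\chi_i=(-1)^i$. For an unknown $k$-element set $\mathcal S\subseteq\{1,\dots,d\}$, let $\theta=\mathbf 1_{\mathcal S}/\sqrt k$. Let $\mathbf f=\mathbf a/\sqrt d$, with $\mathbf a$ uniform on $\{0,1\}^d$. Then $\langle\theta,\mathbf f\rangle=h\sum_{j\in\mathcal S}a_j$, so the encoded sign is the parity $\chi_{\mathcal S}(\mathbf a)$.

After averaging over trajectories, a query has the form $q_0(\mathbf a)+\chi_{\mathcal S}(\mathbf a)q_1(\mathbf a)$. Here $q_0,q_1$ do not depend on $\mathcal S$, and $|q_1|\le1$. By Parseval's identity, $\mathbb Eq_0$ is a valid answer at tolerance $\tau$ for all but $\tau^{-2}$ sets. Let the oracle give this answer whenever it is valid.

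Fix the learner's randomness and consider the run in which all $T$ queries receive that answer. This is the actual run for all but $T\tau^{-2}$ sets. By Parseval's identity again, its output predicts at most one parity with accuracy $0.99$. The success probability over a uniform $\mathcal S$ is therefore at most
$$\frac{T\tau^{-2}+1}{\binom dk}\le(T\tau^{-2}+1)\,\ell^{-2k}.$$

For an efficient learner, $T$ and $1/\tau$ are at most $C_2^k$ for large $k$. The constant $C_2>1$ does not depend on $\ell$, because $\Lambda\le(k+2)C_1^k$ and $d$ is linear in $k$. Choosing $\ell>C_2^2$ makes the success probability tend to zero. ∎

**Proof of Theorem 2(b).** Take $k$ from Lemma 5(b), and set $h=1/k$ and $d=n=\lfloor\sqrt k\rfloor$. Then $N$ and $1/\varepsilon$ are bounded by a fixed power of $n$, whatever the signs $\chi_i$ are. Round the lottery parameters to polynomially many bits. By Assumption 1 this can be done with exponentially small changes in valuation, so the law of polynomially many observations changes by $o(1)$.

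An efficient predictor would use fewer than $n^s$ examples for some fixed $s$. Take $l$ and $g$ from Assumption 2 for this $s$. For a tuple $(i_1,\dots,i_l)$ and key $\sigma$, put
$$\mathbf a=\sum_{j=1}^l2^{j-1}\mathbf e_{i_j},\qquad\theta=\sigma/n,\qquad\mathbf f=n\mathbf a/k.$$
For large $n$, both $\theta$ and $\mathbf f$ have norm at most one, and $\langle\theta,\mathbf f\rangle=h\langle\mathbf a,\sigma\rangle$. The binary digits of $\langle\mathbf a,\sigma\rangle$ are the selected key bits. We can thus choose the $\chi_i$ so that the encoded sign is $g(\sigma_{i_1},\dots,\sigma_{i_l})$.

The lotteries do not depend on the key and can be built into a circuit. From a labeled tuple, the circuit constructs the environment and simulates the demonstrations. It trains on all but the last tuple and tests its prediction of the last label, stopping the predictor if it exceeds its time bound.

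With pseudorandom labels the prediction is correct with probability at least $0.9\cdot0.99-o(1)$. With uniform labels the probability is $1/2$. The advantage exceeds $1/3$ for infinitely many $n$, contradicting Assumption 2. ∎

### C. Proof of Theorem 3

We place the key in the value function. Let $v_0-\mathrm{id}$ be supported in $[-1,1]$, vanish at zero, have $C^r$ norm at most $1/4$, and fail to be $C^\infty$ near zero. Apply Lemmas 4 and 5(b) to $v_0$ with $y_0=0$. Set $n=\lfloor k^{1/(r+2)}\rfloor$ and $\eta=n^{-r-1}$.

Choose $2n$ equally spaced points $y_i^\pm$ in $[6,7]$. For $\sigma\in\{0,1\}^n$, add to $v_0$ smooth bumps with disjoint supports of width of order $1/n$. Choose them so that the resulting function $v_\sigma$ equals $y\pm\eta\sigma_i$ within distance $\eta$ of $y_i^\pm$. The bumps have $C^r$ norm $O(\eta n^r)=O(1/n)$, so $v_\sigma$ is in the stated class for large $n$.

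Given $\mathbf u\in\mathbb R^n$ with $\|\mathbf u\|_1\le1$, form the following lottery $Y$. It pays $y_i^{\operatorname{sign}u_i}$ and its negative with probability $|u_i|/2$ each. The remaining probability is split evenly between $\pm8$. For $|z|\le\eta$,
$$\mathbb E\,v_\sigma(Y-z)=-z+\eta\langle\mathbf u,\sigma\rangle/2.$$
Its valuation is therefore exactly $\eta\langle\mathbf u,\sigma\rangle/2$.

Now modify the environment in the proof of Theorem 2(b). Outcome $j$ pays only the known reward $c_j$. It leads to a one-action state that pays the lottery with $\mathbf u=2b_j\mathbf a/(\gamma\eta k)$ and then moves to an absorbing state with zero reward. For large $n$ we have $\|\mathbf u\|_1\le1$.

The reward plus discounted continuation value of outcome $j$ is $c_j+b_j\langle\mathbf a,\sigma\rangle/k$, as before. The valuation equations at $x_0$ involve only arguments in $[-5,5]$, where $v_\sigma=v_0$. The choice probabilities are therefore unchanged. The size and inverse accuracy are again bounded by a fixed power of $n$, so the same distinguisher applies. ∎

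### D. Proof of Theorem 4

**Linear $v$.** Use $w$ and $\tilde Q$ from Appendix A, and let $\mu$ be greedy for $\tilde Q$. Since $Q^\mu_\theta$ is affine in $\theta$, the loss $\mathbb E\|Q^\mu_\theta-\tilde Q\|_w$ is convex.

With good labels, $\mu(x)$ is within $\tau w(x)$ of optimal. By (5), the loss at the true weights is $O(\tau)$. Subgradient descent finds $\hat\theta$ with loss $O(\tau)$.

Suppose $\|Q^\mu_{\hat\theta}-\tilde Q\|_w=\Delta$ in an example. Then $\mu(x)$ maximizes $Q^\mu_{\hat\theta}(x,\cdot)$ to within $\Delta w(x)$. By (5), $0\le Q^*_{\hat\theta}-Q^\mu_{\hat\theta}\le C\Delta w$, so $\|Q^*_{\hat\theta}-\tilde Q\|_w\le C\Delta$. Taking expectations and using (6) bounds the error of $\hat\theta$ by $O(N\tau)$. This is at most $\varepsilon$ for a suitable $\tau$.

**Nonlinear $v$.** We reduce from positive one-in-three satisfiability, which is NP-complete [25]. Let there be $n$ variables and put $h=1/n$.

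Some mollification $u(y)=\mathbb E\,v(y+X)$, with $X$ having a smooth compactly supported density, is not affine. Choose $c$ and $b\in(0,1]$ so that $u''$ does not vanish on $[c-b,c+b]$. With an independent uniform sign, put
$$\psi(t)=\mathbb E\,v(c+X\pm bt).$$
This function is even, and $\psi''$ has constant sign and is bounded away from zero on $[-1,1]$. Hence
$$|\psi(t)-\psi(h)|\ge c_1|t^2-h^2|\qquad(|t|\le1)$$
for a constant $c_1>0$.

Round $X$ to a grid of polynomial size, changing $\psi$ by at most $n^{-3}$. Then add an outcome $+1$ or $-1$, with bounded weight, so that the lottery has valuation zero at $t=\pm h$. By Hölder continuity there is an inverse polynomial $\varepsilon'\le h/20$ such that, for large $n$, a valuation in $[-\varepsilon',\varepsilon']$ forces $\big||t|-h\big|\le h/10$.

Build one environment in which $x_0$ moves uniformly to the following states.

- For each variable $i$, a state offers a sure zero or the above lottery with $t=\theta_i$.
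- For each clause $\{i,j,k\}$, a state offers a sure zero or the sure reward $(\theta_i+\theta_j+\theta_k+h)/2$.

All later rewards are zero. A satisfying assignment, encoded by $\theta_i=h$ for true and $\theta_i=-h$ for false, makes the agent indifferent at every state. Its demonstrations can therefore be simulated without knowing the assignment. Rounding the environment is harmless, as in Appendix B.

Run the describer with a sufficiently small inverse-polynomial $\varepsilon$. Each decision state has inverse-polynomial weight in the error. If the instance is satisfiable and the run succeeds, every action gap of $\hat\theta$ is therefore at most $\varepsilon'$.

Each $\hat\theta_i$ is then within $h/10$ of $\pm h$, and each clause sum is within $h/10$ of $-h$. So the signs of $\hat\theta$ make exactly one variable true in every clause. Checking this assignment gives a randomized polynomial-time decision procedure, with the lottery as polynomial advice. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
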